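\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Heavy-traffic Optimality of Skip-the-Longest-Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ heterogeneous parallel queues in discrete time, with bounded i.i.d.\ arrivals and services, under the $k$-SLQ-$d$ policy of Luo and Zubeldia. The policy observes the queues and then makes $k$ Round-Robin passes over all but the $d$ longest. We give a short proof of their state space collapse and heavy-traffic delay bounds under their hypotheses: the total service rate exceeds $n-d$ times the largest one, and the capacity slack $\epsilon$ is small. The proof uses one sign observation, one cubic identity, and the square of the total queue length. It needs no partition of the queues and no exponential moment theorem. It also improves the constants. If the margin in the condition on the rates stays bounded away from zero, many-server delay optimality holds for $\epsilon k^2\in o(n^{-4})$ instead of $\epsilon k^2\in o(n^{-11})$. The same drift estimate gives a short derivation of the stability region.
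\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A dispatcher that feeds many parallel servers pays, in messages, for every look at their queues. Luo and Zubeldia \cite{LZ} showed that few looks are needed in heavy traffic. Their policy, $k$-Skip-the-$d$-Longest-Queues ($k$-SLQ-$d$), looks once per cycle of $k(n-d)$ slots. Their main theorem bounds the mean steady-state queue length when $d$ is large enough, and it implies heavy-traffic delay optimality for every $k$. It rests on two further theorems, a description of the stability region and a State Space Collapse (SSC) estimate. In this paper we give short proofs of all three.

The proofs in \cite{LZ} follow the drift method of Eryilmaz and Srikant \cite{ES}, which first shows that the queues are nearly equal and then applies Kingman's squaring argument \cite{Kingman} to their sum. To do this over a cycle, \cite{LZ} splits the queues into five classes and estimates partial sums of their drifts case by case. It then bounds the drifts of the whole queue vector and of its parallel component separately, applies Hajek's exponential bound \cite{Hajek}, and controls products of queue lengths and unused services from different slots. A later paper of the same authors \cite{LZ2} extends the cycle-based method to a general class of policies. Its proofs of SSC and of the delay bound take some twenty pages.

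Several of our tools have close antecedents. Zhou et al.\ \cite{Zhou} give a multi-slot drift criterion for optimality. They verify it for ``tilted'' policies, whose bias in each slot changes sign once along the sorted queues. The $k$-SLQ-$d$ policy need not be tilted in any one slot, but we use the same kind of sign pattern for its average over a cycle. Our stability argument is an integral form of the summation by parts used by Hurtado-Lange and Maguluri \cite{HM} for Power-of-$d$-Choices. Bounding stationary moments by a drift inequality is classical \cite{GZ,MT}, and Wang and Maguluri \cite{WM} use polynomial Lyapunov functions to prove SSC for queues with abandonment.

\subsection{Our contribution}

We keep the two-stage plan of \cite{ES} and replace the work inside each stage by the following observations.
\begin{itemize}
\item[(i)] Under the heavy-traffic hypotheses of \cite{LZ}, every skipped queue drifts down relative to the average, and every other queue drifts up. If we measure lengths from the shortest skipped queue, all terms of the first-order drift therefore have the same sign. No partial sums or cases arise.
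\item[(ii)] Only a second moment of the imbalance is needed. A cubic identity gives it directly, in place of Hajek's theorem.
\item[(iii)] The total queue length obeys a one-slot recursion in which the dispatching decision does not appear. If we square it before summing over the cycle, each unused service is paired only with the queue lengths at the end of its own slot.
\end{itemize}
These give the following results.
\begin{enumerate}
\item We prove the SSC and delay bounds of \cite{LZ} under the same hypotheses and with smaller constants (Theorems \ref{thm:ssc} and \ref{thm:upper}). The proofs are Lemma \ref{lem:drift} and Appendices \ref{app:ssc} and \ref{app:upper}.
\item We recover the stability region (Theorem \ref{thm:stable}), and make explicit a deterministic case that has to be excluded on its boundary.
\item When the margin $\delta$ defined in \eqref{eq:delta} is bounded away from zero, we relax the many-server condition from $\epsilon k^2\in o(n^{-11})$ to $\epsilon k^2\in o(n^{-4})$ (Corollary \ref{cor:many}).
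\end{enumerate}
Beyond basic probability, the only result used without proof is Foster's criterion.

\subsection{Basic Notations}

Let $[n]=\{1,\dots,n\}$, and let $\one$ be the all-ones vector. For $\mathbf{x}\in\mathbb{R}^n$ we write $x_\Sigma=\sum_l x_l$ and $\mathbf{x}_\perp=\mathbf{x}-(x_\Sigma/n)\one$. The Euclidean norm is $\|\cdot\|$ and the $\ell_1$-norm is $\|\cdot\|_1$. Since $\mathbf{x}\mapsto\mathbf{x}_\perp$ is an orthogonal projection that sends $\one$ to zero, for every $\theta\in\mathbb{R}$ we have
\begin{equation}\label{eq:proj}
\ip{\mathbf{x}_\perp}{\mathbf{y}}=\ip{\mathbf{x}-\theta\one}{\mathbf{y}_\perp}
\qquad\text{and}\qquad
\|\mathbf{x}_\perp\|\le\|\mathbf{x}-\theta\one\|\le\|\mathbf{x}-\theta\one\|_1 .
\end{equation}

\section{Queueing model and dispatching policy}

\subsection{Discrete-time queueing model}

The model is that of \cite{LZ}. In slot $t$, a batch of $A(t)\le nA_{\max}$ jobs arrives, with mean $n\lambda$ and variance $n\sigma_\lambda^2$. Server $l\in[n]$ can complete $S_l(t)\le S_{\max}$ jobs, with mean $\mu_l>0$ and variance $\sigma_{\mu_l}^2$. These variables take nonnegative integer values, are mutually independent, and have laws that do not depend on $t$. The whole batch joins one queue, marked by the coordinate vector $\mathbf{Y}(t)$, and
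\[
\Q(t+1)=\big[\Q(t)+A(t)\mathbf{Y}(t)-\mathbf{S}(t)\big]^+=\Q(t)+A(t)\mathbf{Y}(t)-\mathbf{S}(t)+\U(t).
\]
The unused service $\U(t)$ satisfies
\begin{equation}\label{eq:U}
0\le U_l(t)\le S_{\max}\qquad\text{and}\qquad \ip{\Q(t+1)}{\U(t)}=0 .
\end{equation}
Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest service rates, and put
\[
\epsilon:=\mu_\Sigma-n\lambda,\qquad \sigma^2:=n\sigma_\lambda^2+\sum_{l=1}^n\sigma_{\mu_l}^2 .
\]

\subsection{The $k$-SLQ-$d$ policy}

Fix integers $k\ge1$ and $1\le d\le n-1$, and divide time into cycles of $T:=k(n-d)$ slots. At the start of a cycle, the dispatcher selects a set $I_d$ of $d$ longest queues, with ties resolved uniformly at random. These queues are \emph{skipped}. The $T$ batches of the cycle go to the other queues in Round-Robin order, so each of those queues receives $k$ batches.

The sampled process $\{\Q(jT)\}_{j\ge0}$ is a Markov chain on $\mathbb{Z}_+^n$. We call it \emph{positive recurrent} if some finite set has a finite mean return time from every initial state. This implies that a stationary distribution exists, and it is the usual notion if the chain is irreducible, as it is taken to be in \cite{LZ}. Since cycles have fixed length, it is equivalent to positive recurrence of the slot-by-slot chain that also records $I_d$ and the position in the cycle.

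The system is \emph{in steady state} if $\Q(0)$ has a stationary distribution of the sampled chain. Then $\Q(t+T)$ and $\Q(t)$ have the same law for all $t\ge0$. Our upper bounds hold for every stationary distribution and every $t$. They thus apply both at sampling times and to the queue vector $\Q$ at a uniformly chosen slot of the cycle.

\section{Main results}

\subsection{Stability region}

Define
\[
\Lambda:=\min_{I\subseteq[n]:\,|I|\ge d+1}\ \frac{n-d}{|I|-d}\sum_{l\in I}\mu_l .
\]

\begin{theorem}\label{thm:stable}
The sampled chain is positive recurrent if $n\lambda<\Lambda$, and it has no stationary distribution if $n\lambda>\Lambda$. If it is irreducible on $\mathbb{Z}_+^n$, or if $\sigma_\lambda^2>0$, then it also has none for $n\lambda=\Lambda$, and so it is positive recurrent if and only if $n\lambda<\Lambda$.
\end{theorem}

This is Theorem 3.1 of \cite{LZ}, and we prove it in Section \ref{sec:stable}. Some proviso is needed on the boundary. For $n=2$, $k=d=1$, $A\equiv2$ and $S_1\equiv S_2\equiv1$, we have $n\lambda=\Lambda$, yet the chain can alternate forever between $(1,0)$ and $(0,1)$.

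\begin{corollary}\label{cor:throughput}
The chain is positive recurrent for all $n\lambda<\mu_\Sigma$ if and only if $\mu_\Sigma\ge(n-d)\mu_{\max}$.
\end{corollary}

See Section \ref{sec:throughput} for the proof. The heavy-traffic results need the strict form of this inequality. Equivalently, they need the margin
\begin{equation}\label{eq:delta}
\delta:=\min\Big\{\mu_{\min},\ \frac{\mu_\Sigma}{n-d}-\mu_{\max}\Big\}
\end{equation}
to be positive. In that case a steady state exists for every $\epsilon>0$, and we set
\[
R:=\frac{kn^2\,(A_{\max}^2+S_{\max}^2)}{\delta}.
\]

\subsection{State Space Collapse}

The next theorem bounds the imbalance between the queues uniformly in the slack.

\begin{theorem}\label{thm:ssc}
Suppose that $0<\epsilon\le\delta/2$. Then, in steady state and for every $t\ge0$,
\[
\E\big[\|\Q_\perp(t)\|^2\big]\le 36R^2 .
\]
\end{theorem}

We prove it in Appendix \ref{app:ssc}.

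\begin{remark}\label{rem:compare}
Theorem 3.3 of \cite{LZ} has the same hypotheses and gives a bound $N_2(n,k,d)$. Its stated order $n^8(n-d)^2k^2$ treats $\delta$, $A_{\max}$ and $S_{\max}$ as constants. With that convention, $36R^2$ has order $n^4k^2$. In fact $36R^2\le N_2(n,k,d)$ for all values of the parameters. The explicit constant in \cite[Appendix A]{LZ} is at least $\eta^{-2}$, where the exponent $\eta$ chosen there satisfies
\[
\eta^{-1}\ge 32(e-2)\,n^{5/2}\,T\,(A_{\max}+S_{\max})^2/\delta\ge 6R .
\]
\end{remark}

\subsection{Delay optimality in classical heavy-traffic}

We now state the main theorem.

\begin{theorem}\label{thm:upper}
Suppose that $0<\epsilon\le\delta/2$. Then, in steady state and for every $t\ge0$,
\begin{equation}\label{eq:upper}
\epsilon\,\E\Big[\frac{Q_\Sigma(t)}{n}\Big]\le\frac{\sigma^2}{2n}+\epsilon^2\,\frac{k(n-d)}{2n}+6R\sqrt{\epsilon S_{\max}} .
\end{equation}
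\end{theorem}

We prove it in Appendix \ref{app:upper}. The bound in Theorem 3.5 of \cite{LZ} has the same first two terms, followed by
\[
\epsilon k(n-d)\frac{2nA_{\max}+S_{\max}}{2}+\sqrt{\epsilon N_2(n,k,d)\,nS_{\max}} .
\]
By Remark \ref{rem:compare}, it is a consequence of \eqref{eq:upper}.

The matching lower bound goes back to \cite{ES}. Consider any policy that does not see future arrivals or services, in a stationary or periodic steady state, observed at a uniformly chosen slot of its period. Then
\begin{equation}\label{eq:lower}
\epsilon\,\E\Big[\frac{Q_\Sigma}{n}\Big]\ge\frac{\sigma^2}{2n}-\frac{\epsilon S_{\max}}{2}.
\end{equation}
Appendix \ref{app:upper} includes the proof. In view of \eqref{eq:lower} and Little's law, a policy is called \emph{asymptotically delay optimal} if $\epsilon\,\E[Q_\Sigma/n]-\sigma^2/(2n)\to0$ as $\epsilon\downarrow0$.

\begin{corollary}
Fix $n$, $d$, $A_{\max}$ and the service distributions, with $\delta>0$. If $k$ is fixed, or more generally if $k\in o(1/\sqrt\epsilon)$, then $k$-SLQ-$d$ is asymptotically delay optimal.
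\end{corollary}

Indeed, the last two terms of \eqref{eq:upper} are $O(k\epsilon^2)$ and $O(k\sqrt\epsilon)$.

\section{Many-server heavy-traffic}

Since \eqref{eq:upper} is explicit, the number of servers may grow as the slack vanishes.

\begin{corollary}\label{cor:many}
Consider a sequence of systems with $\epsilon,\delta>0$ and common bounds $A_{\max}$ and $S_{\max}$. If $\epsilon k^2n^4/\delta^2\to0$, then $k$-SLQ-$d$ is asymptotically delay optimal along the sequence.
\end{corollary}

\begin{proof}
The assumption says that $R\sqrt\epsilon\to0$. As $\delta\le S_{\max}$, it also gives $\epsilon/\delta\to0$ and $k\epsilon\to0$. So Theorem \ref{thm:upper} eventually applies, and the error terms in \eqref{eq:upper} and \eqref{eq:lower} vanish.
\end{proof}

If $\delta$ is bounded away from zero, the condition is $\epsilon k^2\in o(n^{-4})$, whereas Corollary 4.1 of \cite{LZ} asks for $\epsilon k^2\in o(n^{-11})$. For identical servers of fixed rate $\mu$ and $d=1$, we have $\delta=\mu/(n-1)$, and the condition is $\epsilon k^2\in o(n^{-6})$.

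\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

We start with the drift estimate that serves for both stability and SSC. Let $\E_0$ denote expectation given $\Q(0)=\q$ and the set $I_d$ selected at time $0$. Averaged over the cycle, the arrival rate minus the service rate of queue $l$ is
\[
b_l:=\begin{cases}-\mu_l, & l\in I_d,\\[2pt] \dfrac{n\lambda}{n-d}-\mu_l, & l\notin I_d.\end{cases}
\]
Note that $b_\Sigma=-\epsilon$. Define $Z>0$ by $Z^2:=kTn^2(A_{\max}^2+S_{\max}^2)$.

\begin{lemma}\label{lem:drift}
We have $\|\Q(t)-\q\|\le Z$ for $0\le t\le T$, and
\begin{align}
\E_0\|\Q(T)\|^2-\|\q\|^2&\le 2T\ip{\q}{\bb}+3Z^2,\label{eq:drift}\\
\E_0\|\Q_\perp(T)\|^2-\|\q_\perp\|^2&\le 2T\ip{\q_\perp}{\bb}+3Z^2.\label{eq:driftperp}
\end{align}
\end{lemma}

\begin{proof}
Within a cycle, each queue falls by at most $TS_{\max}$. Only $n-d$ queues can rise, each by at most $knA_{\max}$. Since $T\le kn$,
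\[
\|\Q(t)-\q\|^2\le nT^2S_{\max}^2+(n-d)k^2n^2A_{\max}^2\le Z^2 .
\]
Let $\D=\Q(T)-\q$. Then $\E_0\D=T\bb+\mathbf{u}$, where $\mathbf{u}=\E_0\sum_{t=0}^{T-1}\U(t)$. We have $0\le u_l\le TS_{\max}$, and $u_l=0$ if $q_l\ge TS_{\max}$. As $\q_\perp\le\q$ in each coordinate,
\[
\ip{\q_\perp}{\mathbf{u}}\le\ip{\q}{\mathbf{u}}\le nT^2S_{\max}^2\le Z^2 .
\]
Now expand $\|\q+\D\|^2$ and $\|\q_\perp+\D_\perp\|^2$, using $\ip{\q_\perp}{\D_\perp}=\ip{\q_\perp}{\D}$ and $\|\D_\perp\|\le\|\D\|\le Z$.
\end{proof}

\paragraph{Sufficiency.}
If $n\lambda<\Lambda$, then
\[
\gamma:=\min_{\emptyset\ne I\subseteq[n]}\Big\{\sum_{l\in I}\mu_l-\frac{(|I|-d)^+}{n-d}\,n\lambda\Big\}>0 .
\]
A level set $I=\{l:q_l>s\}$ either contains $I_d$ or is contained in it, so exactly $(|I|-d)^+$ of its queues are not skipped. Hence
\[
\ip{\q}{\bb}=\int_0^{\max_l q_l}\sum_{l:\,q_l>s}b_l\,ds\le-\gamma\max_l q_l .
\]
By \eqref{eq:drift}, the nonnegative function $\|\q\|^2$ has finite drift at every state, and drift at most $-1$ outside a finite set. Foster's criterion \cite[Theorem 11.3.4]{MT} states that the return time to this set then has finite mean from every state.

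\paragraph{Necessity.}
Suppose that $n\lambda\ge\Lambda$, and let $I$ attain the minimum that defines $\Lambda$. In each cycle the queues in $I$ receive at least $k(|I|-d)$ batches, in slots that are fixed when the cycle starts. Let $\zeta_j$ be the total size of the first $k(|I|-d)$ of these batches in cycle $j$, minus the total potential service of $I$ in that cycle. The $\zeta_j$ are i.i.d.\ and bounded, with mean $k(|I|-d)(n\lambda-\Lambda)\ge0$, and
\[
\sum_{l\in I}Q_l((j+1)T)\ge\sum_{l\in I}Q_l(jT)+\zeta_j .
\]
Unless $\zeta_j\equiv0$, the law of large numbers (for positive mean) or the central limit theorem (for zero mean) gives
\[
\liminf_{j\to\infty}\ \mathbb{P}\Big(\sum_{l\in I}Q_l(jT)>c\Big)\ge\frac12\qquad\text{for every } c,
\]
whatever the initial law. This rules out a stationary distribution. If $\zeta_j\equiv0$, then $n\lambda=\Lambda$ and $\sigma_\lambda^2=0$. Moreover $\sum_{l\in I}Q_l(jT)$ never decreases, so the chain is not irreducible. This is the case that the theorem excludes. \qed

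\section{Proof of Corollary \ref{cor:throughput}}\label{sec:throughput}

By Theorem \ref{thm:stable}, we must decide when $\Lambda\ge\mu_\Sigma$. If $\mu_{\max}\le\mu_\Sigma/(n-d)$, then every $I\subseteq[n]$ satisfies
\[
\sum_{l\in I}\mu_l\ge\mu_\Sigma-(n-|I|)\frac{\mu_\Sigma}{n-d}=\frac{|I|-d}{n-d}\,\mu_\Sigma ,
\]
so $\Lambda\ge\mu_\Sigma$. If instead $\mu_{\max}>\mu_\Sigma/(n-d)$, then $n-d\ge2$. Removing one fastest server from $[n]$ gives a set $I$ with $|I|\ge d+1$ for which the displayed inequality fails. Thus $\Lambda<\mu_\Sigma$. \qed

\section{Conclusion}

For $0<\epsilon\le\delta/2$, a single level separates the queues that $k$-SLQ-$d$ drives down from those that it drives up. Together with bounded increments, this gives State Space Collapse, and the delay bound follows from the one-slot recursion for the total queue length. We do not claim that the resulting powers of $n$ and $k$ are the best possible.

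\appendix

\section{Proof of Theorem \ref{thm:ssc}}\label{app:ssc}

The following standard fact (cf.\ \cite{GZ}) lets us use stationarity without first proving that moments are finite.

\begin{lemma}\label{lem:stat}
Let $V$ and $V'$ be finite nonnegative random variables with the same law.
\begin{itemize}
\item[(a)] If $V'-V$ is integrable, then $\E[V'-V]=0$.
\item[(b)] Suppose that $V$ and $f,g\ge0$ are measurable with respect to a $\sigma$-field $\mathcal{G}$, that $\E g<\infty$, and that $\E[V'\mid\mathcal{G}]\le V-f+g$. Then $\E f\le\E g$.
\end{itemize}
\end{lemma}

\begin{proof}
For $c>0$, the variable $W=\min\{V',c\}-\min\{V,c\}$ has mean zero. Since $|W|\le|V'-V|$, dominated convergence as $c\to\infty$ gives (a). Also $W\le V'-V$ on $\{V<c\}$, and $W\le0$ elsewhere. In case (b) this gives $\E[f;\,V<c]\le\E g$, and we let $c\to\infty$.
\end{proof}

\paragraph{The sign observation.}
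We use the notation of Section \ref{sec:stable}. Since $\bb_\perp=\bb+(\epsilon/n)\one$ and $0<\epsilon\le\delta/2$,
\begin{align*}
(\bb_\perp)_l&=-\mu_l+\frac{\epsilon}{n}\le-\frac\delta2 &&\text{for } l\in I_d,\\
(\bb_\perp)_l&=\frac{\mu_\Sigma-\epsilon}{n-d}-\mu_l+\frac{\epsilon}{n}\ge\frac\delta2 &&\text{for } l\notin I_d .
\end{align*}
Let $\theta$ be the length of the shortest skipped queue. Then $q_l-\theta\ge0$ for $l\in I_d$, and $q_l-\theta\le0$ for $l\notin I_d$. By \eqref{eq:proj},
\begin{equation}\label{eq:sign}
\ip{\q_\perp}{\bb}=\sum_{l=1}^n(q_l-\theta)(\bb_\perp)_l\le-\frac\delta2\,\|\q-\theta\one\|_1\le-\frac\delta2\,\|\q_\perp\| .
\end{equation}

\paragraph{The cubic identity.}
Let $x=\|\Q_\perp(0)\|$ and $y=\|\Q_\perp(T)\|$. By definition $Z^2=T\delta R$. Since $Z\ge TS_{\max}\ge T\delta$, it follows that $Z\le R$. Lemma \ref{lem:drift} and \eqref{eq:sign} give
\[
\E_0[y^2-x^2]\le T\delta(3R-x)\qquad\text{and}\qquad|y-x|\le Z\le R .
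\]
Inserting these bounds in the identity
\[
2(y^3-x^3)=3x(y^2-x^2)+(y-x)^2(x+2y),
\]
we obtain
\[
2\,\E_0[y^3-x^3]\le T\delta\big[3x(3R-x)+R(3x+2R)\big]=T\delta\big[14R^2-3(x-2R)^2\big].
\]
In steady state, $x^3$ and $y^3$ have the same law, so Lemma \ref{lem:stat}(b) yields
\[
\E(x-2R)^2\le\tfrac{14}{3}R^2\le(3R)^2 .
\]
For $0\le t\le T$, Lemma \ref{lem:drift} gives $\|\Q_\perp(t)\|\le x+Z\le|x-2R|+3R$. The triangle inequality in $L^2$ now gives $\E\|\Q_\perp(t)\|^2\le(6R)^2$, and periodicity extends this to all $t$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\xi(t)=A(t)-S_\Sigma(t)$. It is independent of the past, with mean $-\epsilon$ and second moment $\sigma^2+\epsilon^2$. Under any policy, $Q_\Sigma(t+1)-U_\Sigma(t)=Q_\Sigma(t)+\xi(t)$. Squaring gives
\begin{equation}\label{eq:square}
Q_\Sigma(t+1)^2-Q_\Sigma(t)^2=2Q_\Sigma(t)\xi(t)+\xi(t)^2+2Q_\Sigma(t+1)U_\Sigma(t)-U_\Sigma(t)^2 .
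\end{equation}
Fix $s\ge0$, and let sums over $t$ run through $s\le t<s+T$. The difference $Q_\Sigma(s+T)-Q_\Sigma(s)$ is bounded, so Lemma \ref{lem:stat}(a) gives
\begin{equation}\label{eq:flow}
\sum_t\E U_\Sigma(t)=T\epsilon .
\end{equation}

Let $B=\sum_t Q_\Sigma(t+1)U_\Sigma(t)$, which we bound as in \cite{ES}. By \eqref{eq:U},
\[
Q_\Sigma(t+1)U_\Sigma(t)=-n\ip{\Q_\perp(t+1)}{\U(t)}
\qquad\text{and}\qquad
\|\U(t)\|^2\le S_{\max}U_\Sigma(t).
\]
The Cauchy--Schwarz inequality, Theorem \ref{thm:ssc} and \eqref{eq:flow} therefore give
\begin{equation}\label{eq:B}
\E B\le n\Big(\sum_t\E\|\Q_\perp(t+1)\|^2\Big)^{1/2}\Big(\sum_t\E\|\U(t)\|^2\Big)^{1/2}\le 6nTR\sqrt{\epsilon S_{\max}} .
\end{equation}

Let $\mathcal{G}$ be the history up to the start of slot $s$. Unused services are nonnegative, so $\E[Q_\Sigma(s+j)\mid\mathcal{G}]\ge Q_\Sigma(s)-j\epsilon$. At $t=s+j$, the first two terms on the right of \eqref{eq:square} thus have conditional mean at most $-2\epsilon Q_\Sigma(s)+\sigma^2+(2j+1)\epsilon^2$. Dropping the last term of \eqref{eq:square} and summing over $0\le j<T$, we get
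\[
\E\big[Q_\Sigma(s+T)^2\mid\mathcal{G}\big]\le Q_\Sigma(s)^2-2T\epsilon\,Q_\Sigma(s)+T\sigma^2+T^2\epsilon^2+2\,\E[B\mid\mathcal{G}] .
\]
By Lemma \ref{lem:stat}(b),
\[
2T\epsilon\,\E Q_\Sigma(s)\le T\sigma^2+T^2\epsilon^2+2\,\E B .
\]
Dividing by $2nT$ and using \eqref{eq:B} proves \eqref{eq:upper}. \qed

\paragraph{Proof of the lower bound \eqref{eq:lower}.}
Let $T\ge1$ now be the period of the steady state in question, and take $s=0$. Equations \eqref{eq:square} and \eqref{eq:flow} still hold. We may assume that $\E Q_\Sigma<\infty$. Then $Q_\Sigma(T)^2-Q_\Sigma(0)^2$ is integrable, so it has mean zero by Lemma \ref{lem:stat}(a). Sum \eqref{eq:square} over a period, and use $B\ge0$ and $U_\Sigma(t)^2\le nS_{\max}U_\Sigma(t)$. This gives
\[
0\ge-2T\epsilon\,\E Q_\Sigma+T\sigma^2-nS_{\max}T\epsilon ,
\]
which is \eqref{eq:lower}. \qed

\end{document}
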